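# A short convergence proof for Bertsekas's incremental gradient methods with quadratic data blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas introduced a family of incremental gradient methods, indexed by $\mu\ge 0$, that connects the least mean squares (LMS) method with steepest descent. We give a short proof of his convergence and linear rate results under his assumptions: the data blocks are positive semidefinite quadratic and their sum is positive definite. The proof treats the stepsizes used inside a cycle as free variables. The direction taken by the cycle is a polynomial in these variables and equals the gradient when they vanish, so one estimate covers both small stepsizes and large $\mu$. By a separate argument, under the same assumptions, we show that the results hold for every constant stepsize below the stability limit of steepest descent, and that no larger limit is valid for all $\mu$.

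**Key words.** incremental gradient methods, least squares, contraction mappings, linear convergence

**AMS subject classifications.** 65K05, 65K10, 65F20

## 1. Introduction

Our subject is the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{over } x\in\Re^n, \tag{1}$$

in which the *data blocks* $f_i$ are quadratic:

$$f_i(x)=\tfrac12 x'Q_ix-c_i'x,\qquad i=1,\dots,m. \tag{2}$$

Throughout, each $Q_i$ is symmetric and positive semidefinite, and $Q=\sum_i Q_i$ is positive definite, with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. Thus $f$ has a unique minimizer $x^*$, and $\nabla f(x)=Q(x-x^*)$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

Steepest descent evaluates all $m$ block gradients at one point before it moves. The incremental gradient method, known for linear least squares as LMS [WiH60], moves after each block. With a small constant stepsize it generally settles into a cycle near $x^*$ instead of converging to $x^*$ [Koh74], [Luo91].

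Bertsekas [Ber97] joined the two methods by a parameter $\mu$. The value $\mu=0$ gives the incremental method, and the limit $\mu\to\infty$ gives steepest descent. He proved three statements for problem (1)–(2):

- With a small constant stepsize $\alpha$, the iterates at the ends of cycles converge, and their limit approaches $x^*$ as $\alpha\to0$ or as $\mu\to\infty$.
- With stepsizes that tend to zero and have infinite sum, the iterates converge to $x^*$.
- With a small constant stepsize and geometrically growing $\mu$, they converge to $x^*$ linearly.

His proof expands the intermediate directions in $\alpha$ and follows the remainders through the cycle. The remainders are estimated three times: uniformly in $\mu$, in the limit $\mu\to\infty$, and along a geometric sequence of values of $\mu$. The conclusions then come from an eigenvalue argument, a norm argument, and a quoted lemma on sequences.

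Later analyses of the case $\mu=0$ bound the gradient errors accumulated in a cycle [BeT00], [GOP19], or compare the inner iterates with shifted copies of $x^*$ [MKR20]. A hybrid method based on growing batches is analyzed in [FrS12]. We know of no later proof for general $\mu$.

The remainders can be avoided altogether, as the case of two blocks suggests.

*Example* 1. For $m=2$, a cycle of the method maps $x$ to

$$x-\alpha\Big(\nabla f_1(x)+\nabla f_2\big(x-v\nabla f_1(x)\big)\Big)=x-\alpha\Big(\nabla f(x)-vQ_2\nabla f_1(x)\Big),\qquad v=\frac{\alpha}{1+\mu}.$$

The direction depends on $\alpha$ and $\mu$ only through the inner stepsize $v$. It is a polynomial in $v$, and at $v=0$ it is $\nabla f(x)$. Letting $\alpha\to0$ and letting $\mu\to\infty$ are two ways of letting $v\to0$.

In section 2 we apply this observation for general $m$, without computing the polynomial. This gives complete proofs of Propositions 2.1 and 2.2 of [Ber97]. Apart from elementary facts, they use only the contraction mapping theorem. Section 3 is not needed for these proofs. It shows that a cycle is an average of ordinary incremental cycles with merged blocks, and deduces that every constant stepsize below $2/\Lambda$ is admissible.

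Several ingredients have precedents. Viewing a cycle as an affine perturbation of steepest descent is the starting point of [Ber97]. Separating inner from outer stepsizes, so that a polynomial in the inner stepsize describes the distortion of the gradient, is an idea used by Charles and Konečný [ChK20] for local update methods on quadratic problems. The scalar recursions that finish our proofs are standard; see [Pol87, section 2.2]. What we add is the reduction of all the dependence on $\alpha$ and $\mu$ in Bertsekas's method to one fixed polynomial, and the averaging identity and stepsize range of section 3.

## 2. The method and its convergence

Given $\alpha>0$ and $\mu\ge0$, a cycle of the method of [Ber97] maps $x$ to $T_{\alpha,\mu}(x)=\psi_m$, where $\psi_0=x$, $h_0=0$, and, for $i=1,\dots,m$,

$$h_i=\mu h_{i-1}+\sum_{j=1}^i\xi_j\nabla f_j(\psi_{j-1}),\qquad \psi_i=x-\alpha h_i,\qquad \xi_j=\frac1{1+\mu+\dots+\mu^{m-j}}. \tag{3}$$

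The iterates are

$$x^{k+1}=T_{\alpha_k,\mu_k}(x^k),\qquad k=0,1,\dots. \tag{4}$$

In (3), the coefficient of $\nabla f_j(\psi_{j-1})$ starts at $\xi_j$ when $i=j$. At each later step it is multiplied by $\mu$ and increased by $\xi_j$. Hence

$$\psi_i=x-\alpha\sum_{j=1}^i w_{ij}\nabla f_j(\psi_{j-1}),\qquad w_{ij}=\frac{1+\mu+\dots+\mu^{i-j}}{1+\mu+\dots+\mu^{m-j}}. \tag{5}$$

Write $\hat\mu=\max\{1,\mu\}$. When $i<m$, the denominator of $w_{ij}$ is at least the numerator, and also at least $\mu$ times the numerator. Therefore

$$w_{mj}=1,\qquad\qquad 0\le w_{ij}\le 1/\hat\mu\quad\text{for } i<m. \tag{6}$$

The next proposition contains Proposition 2.1 of [Ber97]. The thresholds $\overline\alpha(\mu)$ appearing there can all be taken equal to our $\overline\alpha$.

**Proposition 2.1.** *Let the data blocks have the form* (2)*, with each $Q_i$ symmetric positive semidefinite and $Q$ positive definite. There are constants $\overline\alpha>0$ and $K>0$, depending only on the data blocks, such that iteration* (4) *has the following properties for every $x^0$.*

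(a) *If $\alpha_k=\alpha\in(0,\overline\alpha]$ and $\mu_k=\mu\ge0$ for all $k$, then $x^k$ converges to a vector $x(\alpha,\mu)$ that does not depend on $x^0$, and*

$$\|x(\alpha,\mu)-x^*\|\le \frac{K\alpha}{\max\{1,\mu\}}.$$

*In particular, $x(\alpha,\mu)\to x^*$ as $\alpha\to0^+$ for each $\mu\ge0$, and as $\mu\to\infty$ for each $\alpha\in(0,\overline\alpha]$.*

(b) *If $\alpha_k>0$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$, then $x^k\to x^*$ for any choice of the $\mu_k\ge0$.*

*Proof.* Let $v=(v_{ij})_{1\le j\le i<m}$ be an array of free real variables, and let $|v|=\max|v_{ij}|$ (zero if $m=1$). Define

$$\psi_0=x,\qquad \psi_i=x-\sum_{j=1}^i v_{ij}(Q_j\psi_{j-1}-c_j),\qquad i=1,\dots,m-1.$$

By induction, each $\psi_i$ is an affine function of $x$ whose coefficients are polynomials in $v$. So we can write

$$\sum_{j=1}^m\nabla f_j(\psi_{j-1})=M(v)(x-x^*)+r(v),$$

where the entries of the matrix $M$ and the vector $r$ are polynomials determined by the data blocks alone.

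At $v=0$ every $\psi_i$ equals $x$, and the sum is $\nabla f(x)=Q(x-x^*)$. Thus $M(0)=Q$ and $r(0)=0$. Polynomials are Lipschitz continuous on bounded sets, so for some $C>0$,

$$\|M(v)-Q\|\le C|v|,\qquad \|r(v)\|\le C|v|\qquad\text{whenever } |v|\le1. \tag{7}$$

By (5) and (6), an actual cycle corresponds to $v_{ij}=\alpha w_{ij}$, and

$$T_{\alpha,\mu}(x)-x^*=\big(I-\alpha M(v)\big)(x-x^*)-\alpha r(v),\qquad |v|\le\alpha/\hat\mu\le\alpha. \tag{8}$$

Put $\gamma=\lambda/2$ and $\overline\alpha=\min\{1,\,1/\Lambda,\,\gamma/C\}$. For $\alpha\le\overline\alpha$,

$$\|I-\alpha M(v)\|\le\|I-\alpha Q\|+C\alpha^2=1-\lambda\alpha+C\alpha^2\le1-\gamma\alpha.$$

Hence, for all $\alpha\in(0,\overline\alpha]$, $\mu\ge0$, and $x,y\in\Re^n$,

$$\|T_{\alpha,\mu}(x)-T_{\alpha,\mu}(y)\|\le(1-\gamma\alpha)\|x-y\|,\qquad \|T_{\alpha,\mu}(x^*)-x^*\|\le C\alpha^2/\hat\mu. \tag{9}$$

The triangle inequality now gives

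$$\|T_{\alpha,\mu}(x)-x^*\|\le(1-\gamma\alpha)\|x-x^*\|+C\alpha^2/\hat\mu. \tag{10}$$

(a) By (9), $T_{\alpha,\mu}$ is a contraction, so $x^k$ converges to its unique fixed point $x(\alpha,\mu)$. Substituting this point for $x$ in (10) gives the stated bound with $K=C/\gamma$.

(b) Let $e_k=\|x^k-x^*\|$ and fix $\epsilon>0$. For all large $k$ we have $\alpha_k\le\overline\alpha$ and $C\alpha_k/\hat\mu_k\le\gamma\epsilon$, so (10) yields

$$e_{k+1}-\epsilon\le(1-\gamma\alpha_k)(e_k-\epsilon).$$

The factors $1-\gamma\alpha_k$ are nonnegative for these $k$, and their product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup_k e_k\le\epsilon$. Since $\epsilon$ is arbitrary, $e_k\to0$. □

The linear rate, which is Proposition 2.2 of [Ber97], follows from the same inequality.

**Proposition 2.2.** *Under the assumptions of Proposition* 2.1*, let $\alpha_k=\alpha\in(0,\overline\alpha]$ for all $k$. Suppose that $\mu_k\ge q^k$ for some $q>1$ and all $k\ge\overline k$. Then for every $x^0$ there are $p>0$ and $\beta\in(0,1)$ such that $\|x^k-x^*\|\le p\beta^k$ for all $k$.*

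*Proof.* Let $e_k=\|x^k-x^*\|$ and $\rho=1-\gamma\alpha$. Choose $\beta$ with $\max\{\rho,1/q\}<\beta<1$. Take $p$ so large that $p(\beta-\rho)\ge C\alpha^2$ and $e_k\le p\beta^k$ for $k\le\overline k$. If $e_k\le p\beta^k$ for some $k\ge\overline k$, then (10) gives

$$e_{k+1}\le\rho p\beta^k+C\alpha^2q^{-k}\le(\rho p+C\alpha^2)\beta^k\le p\beta^{k+1}.$$

The result follows by induction. □

Three extensions require no further work.

(1) The individual $Q_i$ need not be positive semidefinite in this section, since only the positive definiteness of $Q$ was used. Likewise, the $w_{ij}$ may be replaced by any weights satisfying (6).

(2) The proof of Proposition 2.1(b) needs only that $\alpha_k\le\overline\alpha$ eventually, $\sum_k\alpha_k=\infty$, and $\alpha_k/\hat\mu_k\to0$. Thus a constant stepsize in $(0,\overline\alpha]$ gives convergence to $x^*$ whenever $\mu_k\to\infty$, however slowly.

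(3) The scaled method $\psi_i=x-\alpha Dh_i$, with $D$ a fixed symmetric positive definite matrix, is also covered. The substitution $x=D^{1/2}y$ turns it into the unscaled method for blocks with Hessians $D^{1/2}Q_iD^{1/2}$.

## 3. Implementation and choice of stepsize

The threshold $\overline\alpha$ found above depends on a constant $C$ that we did not compute. A different way of writing the cycle leads to an explicit threshold.

We have $\xi_m=1$ and $1/\xi_l=1+\mu/\xi_{l+1}$ for $l<m$, so that $1-\xi_l=\mu\xi_l/\xi_{l+1}$. For $j\le i<m$, telescoping gives

$$\prod_{l=j}^i(1-\xi_l)=\mu^{i-j+1}\frac{\xi_j}{\xi_{i+1}}=1-w_{ij}. \tag{11}$$

For $i=m$, the first and last expressions both vanish. Now start from $z_0=\psi_0=x$ and set

$$z_i=z_{i-1}-\alpha\nabla f_i(\psi_{i-1}),\qquad \psi_i=(1-\xi_i)\psi_{i-1}+\xi_iz_i,\qquad i=1,\dots,m. \tag{12}$$

Then $\psi_i-z_i=(1-\xi_i)\big(\psi_{i-1}-z_{i-1}+\alpha\nabla f_i(\psi_{i-1})\big)$. By (11),

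$$\psi_i-z_i=\alpha\sum_{j=1}^i(1-w_{ij})\nabla f_j(\psi_{j-1}).$$

Since $z_i=x-\alpha\sum_{j\le i}\nabla f_j(\psi_{j-1})$, this is (5). So (12) and (3) generate the same cycle.

Recursion (12) is an instance of the averaging form of momentum methods [Def20], [SGD21]. Its coefficients lie in $[0,1]$ and can be computed from $\xi_l=\xi_{l+1}/(\mu+\xi_{l+1})$. It therefore avoids the high powers of $\mu$ that were reported as a numerical difficulty in [Ber97, section 3]. We have not tested it numerically.

**Proposition 3.1.** *Under the assumptions of Proposition* 2.1*, Propositions* 2.1 *and* 2.2 *hold with any $\overline\alpha\in(0,2/\Lambda)$, with $K$ depending also on $\overline\alpha$. Proposition* 2.1(a) *fails for every $\overline\alpha>2/\Lambda$.*

*Proof.* Fix $\overline\alpha\in(0,2/\Lambda)$. It suffices to establish (9) for some positive $\gamma$ and $C$, since the conclusions of section 2 were derived from (9) alone.

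For $S\subset\{1,\dots,m-1\}$, let $T_S$ be the cycle (12) with $\xi_i$ replaced by $1$ for $i\in S\cup\{m\}$ and by $0$ otherwise. Cut the list $1,\dots,m$ after each element of $S$ into consecutive batches $B$. Then $T_S$ applies the steps $x\mapsto x-\alpha\sum_{j\in B}\nabla f_j(x)$ in order. In particular, $T_\emptyset$ is a steepest descent step.

Step $i$ of (12) is an affine map of $(z_{i-1},\psi_{i-1})$. It is the convex combination, with weights $1-\xi_i$ and $\xi_i$, of the two maps obtained by replacing $\xi_i$ by $0$ and by $1$. Affine maps preserve convex combinations, so

$$T_{\alpha,\mu}=\sum_S\pi_ST_S,\qquad \pi_S=\prod_{i\in S}\xi_i\prod_{i\notin S,\ i<m}(1-\xi_i),\qquad \sum_S\pi_S=1. \tag{13}$$

By (11) and (6), $1-\pi_\emptyset=w_{m-1,1}\le1/\hat\mu$ if $m\ge2$. If $m=1$, then $\pi_\emptyset=1$. The maps $T_S$ are finite in number and do not involve $\mu$.

The vector $T_S(x^*)-x^*$ is a polynomial in $\alpha$ with no constant term, and its linear term is $-\alpha\nabla f(x^*)=0$. Its norm is therefore at most $C\alpha^2$ on $(0,\overline\alpha]$, with one $C$ for all $S$. Since $T_\emptyset(x^*)=x^*$, (13) gives the second inequality in (9).

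The linear part $A_S(\alpha)$ of $T_S$ is the product of the matrices $I-\alpha Q_B$, where $Q_B=\sum_{j\in B}Q_j$. We bound it by the classical argument for paracontractions (see [EKN92]). Both $Q_B$ and $Q-Q_B$ are positive semidefinite, so for $\alpha\in(0,\overline\alpha]$ each factor is symmetric with eigenvalues in $(-1,1]$. It fixes the null space of $Q_B$ and strictly shortens every other vector. No nonzero vector lies in all these null spaces, because $\sum_BQ_B=Q$. Hence $\|A_S(\alpha)\|<1$.

The function $(1-\|A_S(\alpha)\|)/\alpha$ is thus continuous and positive on $(0,\overline\alpha]$. It tends to $\lambda$ as $\alpha\to0$, because $A_S(\alpha)=I-\alpha Q+O(\alpha^2)$. So it is bounded below by some $\gamma>0$, which we may take to be the same for all $S$. Averaging by (13) gives the first inequality in (9).

Finally, let $\alpha>2/\Lambda$. As $\mu\to\infty$, the matrix $I-\alpha M(v)$ in (8) tends to $I-\alpha Q$, which has the eigenvalue $1-\alpha\Lambda<-1$. For large $\mu$ its spectral radius therefore exceeds $1$. The difference of two suitably started sequences of iterates is then unbounded, so they cannot both converge. □
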